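\documentclass{llncs}
\usepackage{amsmath,amssymb,tikz}
\usetikzlibrary{automata,arrows}
\newcommand{\Max}{\mathsf{Max}}
\newcommand{\Min}{\mathsf{Min}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\Val}{\mathrm{Val}}
\newcommand{\Win}{\mathit{Win}}
\newcommand{\guar}{\mathrm{guar}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}

\begin{document}
\title{One-Clock Games with Clock-Dependent Probabilities:
Decidable when Turn-Based, Undecidable with Interrupts}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
In open interval Markov chains and in clock-dependent probabilistic timed
automata, a transition probability can tend to $0$ along a run. We study
two-player games that combine both models and have one bounded clock. For
turn-based parity games whose probabilities are piecewise rational functions of
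the clock, we prove that the value is piecewise rational, with at most
exponentially many pieces. When the data are algebraic, the value is computable,
and it is decidable whether a player can guarantee a given probability, in
particular probability $1$. No initialisation condition is needed, and
decidability extends to Boolean combinations of $\omega$-regular properties and
time divergence. In contrast, if the environment may interrupt a delay of the
controller, it is undecidable whether a reachability value exceeds $1/2$. This
holds even with affine probabilities and a single clock that is never reset.
\end{abstract}

\section{Introduction}

Probabilistic verification usually starts from a model with fixed transition
probabilities. Two extensions drop this assumption. In an \emph{interval Markov
chain} (IMC), probabilities are only known to lie in intervals. In a
\emph{clock-dependent probabilistic timed automaton} (cdPTA) \cite{Spr17}, they
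are functions of the clocks. Sproston \cite{Spr18} observed that open intervals
allow a scheduler to shrink a probability so quickly that the transition may never
fire, and solved qualitative reachability for open IMCs in spite of this. That
paper closes by proposing the study of quantitative properties, $\omega$-regular
properties, interval Markov decision processes and cdPTAs. These directions meet
in controller synthesis: can a controller guarantee an $\omega$-regular property
with a given probability, when the probabilities depend on time and on an
adversarial environment?

\begin{figure}[t]
\centering\scriptsize
\begin{tikzpicture}[->,>=stealth',auto]
\node[draw,circle,label=below:{$0<x<1$}] (a) at (0,0) {$l$};
\node (b) at (2,0) {$\top$};
\node[draw,circle,label=below:{$0<x<1$}] (c) at (5.5,0) {$l$};
\node (d) at (7.5,0) {$\top$};
\path (a) edge[loop above] node {$1-x$, reset} (a)
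      (a) edge node {$x$} (b)
      (c) edge[loop above] node {$1-x$} (c)
      (c) edge node {$x$} (d);
\end{tikzpicture}
\caption{Two models with a clock $x$, a guard $0<x<1$ and a target $\top$.}
\label{fig:ex}
\end{figure}

Figure~\ref{fig:ex} shows some of the difficulties. On the left, summable delays
make the probability of reaching $\top$ arbitrarily small, but never $0$. This is
the phenomenon studied in \cite{Spr18}. It disappears if time must diverge, and
returns if the probability $x$ is then replaced by $x^2$. On the right, the first
delay bounds all later probabilities of $\top$ from below, so $\top$ is reached
almost surely. Closing the guard changes the minimum probability from $1$ to $0$.
Thus closure, which preserves optimal probabilities of IMCs \cite{CK15}, does not
even approximate them here.

We settle the synthesis question for one bounded clock under two usual conventions
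for timed games. The answers are opposite.

In a \emph{turn-based} game, the owner of the current location chooses both the
delay and the edge. We allow piecewise rational probabilities, open and closed
guards, resets, and open probability intervals. We prove that the value of a parity
objective is a piecewise rational function of the clock with at most exponentially
many pieces (Theorem~\ref{thm:structure}). For algebraic data we then compute the
value and decide whether it is attained (Theorem~\ref{thm:decide}). In particular,
almost-sure and limit-sure winning are both decidable. Time divergence can be
included in the objective without adding a clock (Corollary~\ref{cor:div}).

In a game with \emph{interrupts}, the environment may act before the delay chosen
by the controller has elapsed, as in \cite{CDFLL05}. We prove that it is then
undecidable whether a reachability value exceeds $1/2$ (Theorem~\ref{thm:undec}).
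The games in the proof have affine probabilities and no resets, last at most one
time unit, and stop with probability at least $1/3$ on every edge.

Both results turn on whether the optimal choice can change infinitely often in
bounded time. For turn-based games we exclude this by comparing the value with that
of a game in which time is frozen. After discounting, the largest discrepancy
between the two always occurs at a location whose owner is waiting, and that
location changes only boundedly often. With interrupts, a location can store a
number and be pushed in either direction. Three such stores form a ring that
oscillates infinitely often as the clock value approaches $0$, and we use the ring
to drive a counter machine.

Section~\ref{sec:games} defines the games. Sections~\ref{sec:turn}
and~\ref{sec:int} treat the two conventions. All proofs are in the appendix.

{\sl Related work.}
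For one player, maximal reachability in cdPTAs is undecidable with three clocks
\cite{Spr17}. With one clock and affine probabilities, reachability problems are
solvable in polynomial time if the clock takes an integer value between any two
clock-dependent edges \cite{Spr21}; this is the initialisation condition.
Memoryless schedulers are treated in \cite{Spr24}. Recent work on
$\omega$-regular objectives for interval and robust Markov decision processes
\cite{Asadi26,Bahmani26} concerns finite state spaces. Expected-time games with
constant probabilities are decidable \cite{FKNT16}. The closest analogue of
Theorem~\ref{thm:structure} is piecewise linearity for non-probabilistic one-clock
priced timed games \cite{BLMR06,HIM13}. From that setting we take the idea of
eliminating one waiting location at a time. There the location is selected by its
price rate, which has no counterpart here.

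We use several known tools: nested fixed points for parity objectives
\cite{dAM04,Mio12}, nested discounting \cite{dAHM03}, perturbation bounds from
spanning forests \cite{FW,Sol03}, restarting of strategies \cite{GH10}, and
conditioning on the value \cite{KMST20}. The operator in Section~\ref{sec:int} is
the play operator of hysteresis theory \cite{KP89}, a relative of the two-sided
Skorokhod map. Simulation of machines by piecewise affine maps is classical
\cite{KCG94}, and stability of general Skorokhod problems is undecidable
\cite{GK15}. Our simulation has to take place within a contraction and in bounded
time.

\section{One-Clock Games}\label{sec:games}

\subsubsection{Preliminaries.}
A function on a finite union of bounded intervals is \emph{piecewise rational of
degree $d$} if there are finitely many \emph{breakpoints} such that, between
consecutive ones, it is a quotient of polynomials of degree at most $d$ with
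non-vanishing denominator. Its values at breakpoints are arbitrary. All norms are
supremum norms.

An \emph{arena} $\Gamma$ has a set $S$ of states, possibly uncountable. Each state
has an owner ($\Max$ or $\Min$), a priority in $\{0,\dots,k\}$, and a set of
\emph{moves}. Each move has a finitely supported distribution over
$S\cup\{\top,\bot\}$. $\Max$ wins on reaching $\top$ and loses on reaching $\bot$.
A player with no move loses. $\Max$ wins an infinite play if the greatest priority
seen infinitely often is even. To \emph{pay} $c\in[0,1]$ means to go to $\top$ with
probability $c$ and to $\bot$ otherwise.

A \emph{strategy} maps finite paths to countably supported distributions over
available moves. Strategies $\sigma$ of $\Max$ and $\tau$ of $\Min$ induce from $s$
a countable tree of paths, and hence a measure $\Pr_s^{\sigma,\tau}$. Write $\Win$
for the event that $\Max$ wins. Then $\sigma$ \emph{guarantees} $\lambda$ if
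$\Pr_s^{\sigma,\tau}(\Win)\ge\lambda$ for all $\tau$. The arena is
\emph{determined}, with \emph{value} $V$, if for all $s$
\[
V(s)=\sup_\sigma\inf_\tau{\Pr}_s^{\sigma,\tau}(\Win)
    =\inf_\tau\sup_\sigma{\Pr}_s^{\sigma,\tau}(\Win).
\]
We extend each $f:S\to[0,1]$ by $f(\top)=1$ and $f(\bot)=0$. Let $Bf(s)$ be the
supremum (for $\Max$) or infimum (for $\Min$) of the expectation of $f$ over the
moves of $s$, with $\sup\emptyset=0$ and $\inf\emptyset=1$.

\subsubsection{One-clock games: syntax.}
A \emph{one-clock game} $\G$ has a clock bound $M>0$ and a finite set $L$ of
\emph{locations}. Each location has an owner, a priority, finitely many disjoint
subintervals of $[0,M]$ called \emph{windows}, and finitely many \emph{edges}. An
edge consists of a \emph{guard}, which is a finite union of subintervals of
$[0,M]$, and a non-empty finite set of \emph{templates}. A template assigns to each
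$y$ in the guard a distribution over the \emph{outcomes}
\[
\{\top,\bot\}\cup(L\times\{\mathrm{keep},\mathrm{reset}\}),
\]
and each probability is piecewise rational in $y$. Intervals may be open, half-open
or closed.

The breakpoints of $\G$ are $0$, $M$, the endpoints of guards and windows, and the
breakpoints of the probabilities. A \emph{region} is a breakpoint or an open
interval between consecutive breakpoints. The game is \emph{algebraic} if all
numbers in its description are real algebraic. It is \emph{regular} if, on each
open region, each probability is either always zero or always positive. Adding the
isolated zeros as breakpoints makes any game regular.

\subsubsection{One-clock games: semantics.}
The states are the pairs $(l,x)\in L\times[0,M]$, with the owner and priority of
$l$. A move from $(l,x)$ consists of:
\begin{itemize}
\item a time $y$, where either $y=x$, or $y>x$ and both lie in one window of $l$;
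\item an edge of $l$ whose guard contains $y$;
\item a convex combination of the templates of that edge, with strictly positive
weights.
\end{itemize}
An outcome is drawn from this combination, evaluated at $y$. The outcomes
$(l',\mathrm{keep})$ and $(l',\mathrm{reset})$ lead to $(l',y)$ and $(l',0)$.

\begin{example}
A one-clock cdPTA with bounded invariants is a game with one player, one template
per edge, and the invariants as windows. Edges with several templates express open
probability intervals. Indeed, the distributions allowed in a state of an open IMC
form a union of relative interiors of faces of a polytope. Each such relative
interior consists of the strictly positive combinations of the vertices of the
face. Hence open IMCs and open interval Markov decision processes, with
probabilities chosen afresh at each visit, are special cases. This encoding may be
exponential.
\end{example}

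\subsubsection{Fixed points.}
Write $S_j$, $S_{<j}$, $S_{\ge j}$ and $S_{>j}$ for the sets of states with the
indicated priorities. Let $\Gamma_j[f]$ be the arena in which every
$s\in S_{\ge j}$ instead has a single move, paying $f(s)$. Let $\Val_j(f)$ be its
value. Define $R_jf$ to be $Bf$ on $S_{\ge j}$ and $\Val_j(f)$ on $S_{<j}$. Call an
arena \emph{$j$-bounded} if, under all strategies, $S_{>j}$ is almost surely
visited finitely often.

\begin{lemma}\label{lem:fix}
Every arena is determined, and $V=BV$. In a $j$-bounded arena, $V$ is the least
fixed point of $R_j$ in $[0,1]^S$ if $j$ is odd, and the greatest if $j$ is even.
\end{lemma}

\section{Turn-Based Games: Decidability}\label{sec:turn}

We consider two problems:
\begin{itemize}
\item the \emph{value problem}: compute $V$;
\item the \emph{guarantee problem}: given a state with algebraic clock value and an
algebraic $\lambda$, decide whether some strategy of $\Max$ guarantees $\lambda$.
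\end{itemize}
The second does not reduce to comparing $\lambda$ with the value, because the value
need not be attained. The problems for $\Min$ are obtained by exchanging the
players. For one player, they include the analogues of all four qualitative
problems of \cite{Spr18}. This section proves the following two results.

\begin{theorem}\label{thm:structure}
Consider a turn-based one-clock game with arbitrary real data, $n$ locations,
$t\ge1$ templates, $r$ breakpoints and degree $d\ge1$. The functions $V(l,\cdot)$
are piecewise rational of degree $4n^2d$, with at most $r\,(2ntd)^{O(n^2)}$
breakpoints.
\end{theorem}

\begin{theorem}\label{thm:decide}
For algebraic turn-based one-clock games, $V$ is computable and the guarantee
problem is decidable. For rational data in binary, with polynomials given as lists
of coefficients, $V(l,0)$ can be compared with a rational number in doubly
exponential time. For a fixed number of priorities, exponential space suffices for
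this comparison.
\end{theorem}

\subsubsection{Restriction to a compact interval.}
Let $\G$ be regular, and let $J=[a,b]$ lie within an open region. On $J$, every
non-zero probability is bounded away from $0$. We will bound the number of pieces
on $J$ independently of $J$. This avoids any analysis of the ends of the region,
where probabilities may vanish.

The game $\G^J$ has states $L\times J$ and retains the moves with time $y\le b$.
Each outcome $(l',\mathrm{reset})$ is replaced by the payment $V(l',0)$. Each
location $l$ also receives an \emph{exit} edge with guard $J$, paying a constant
$c_l$. This constant is the optimum, for the owner of $l$, of the expectation of
$V$ over the moves of $\G$ from $(l,b)$ with $y>b$. The payments are unknown real
numbers, but our bounds will not depend on them.

\begin{lemma}\label{lem:local}
The value of $\G^J$ is the restriction of $V$ to $L\times J$.
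\end{lemma}

\subsubsection{Discounted games.}
For $\eps\in[0,1)^{k+1}$, modify each move of $\G^J$ from priority $j$ so that,
with probability $\eps_j$, it instead goes to $\top$ if $j$ is even and to $\bot$
if $j$ is odd. Call the result $\G^J_\eps$. We regard its value as a function
$V^\eps:J\to[0,1]^L$.

Suppose all $\eps_j>0$. A \emph{plan} $\kappa$ assigns to each location either one
of its templates in $\G^J_\eps$ or a constant payment. Freezing the clock at $x$
turns a plan into an absorbing Markov chain. Let $h^\kappa(x)$ be its vector of
probabilities of reaching $\top$. Each row of the linear system for $h^\kappa$ has
degree at most $(2n+2)d$ after clearing denominators. By Cramer's rule, the
coordinates of $h^\kappa$ are rational of degree $D=4n^2d$, with a common
denominator. Put
\[
Q=(t+1)^n,\qquad C=30n^3DQ^2 .
\]

\begin{lemma}\label{lem:key}
If all $\eps_j>0$, then $J$ can be divided into at most $C^n$ closed intervals, on
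each of which $V^\eps=h^\kappa$ for some plan $\kappa$.
\end{lemma}

This lemma is the core of the argument. Let $h$ be the value when nobody may wait.
By contraction, a location $l$ that maximises $|V^\eps_l-h_l|$ must be waiting,
unless the maximum is $0$. Its value is then locally constant, so the derivative of
the discrepancy is one of the $2n$ functions $\pm h_l'$. On an interval where these
functions are totally ordered, the maximum can only pass to a greater derivative.
This yields boundedly many intervals, on each of which either $V^\eps=h$ or some
location has a constant value. We fix that location and repeat.

\subsubsection{Removal of the discount.}
Discounting the whole game would give a wrong answer. On the right of
Figure~\ref{fig:ex}, every discounted minimum probability from $x=0$ is $0$. On
$J$, however, the discounted values are equicontinuous, and the discounts can be
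removed one priority at a time.

\begin{lemma}\label{lem:limit}
The interval $J$ can be divided into at most $C^n$ closed intervals on which all
$V(l,\cdot)$ are rational of degree $D$. Moreover, each $V(l,\cdot)$ is equal to
$1$ either everywhere or nowhere on $J$.
\end{lemma}

Letting $J$ exhaust each open region gives Theorem~\ref{thm:structure}.

\subsubsection{Computation of the value.}
By Theorem~\ref{thm:structure}, $V$ is described by boundedly many real numbers.
The same holds for the values of the auxiliary games $\G_j[f]$ when $f$ is
piecewise rational of bounded size. The extremal fixed points of
Lemma~\ref{lem:fix} can therefore be specified by quantifying over real numbers.

\begin{lemma}\label{lem:formula}
For an algebraic game, one can construct a first-order formula over the reals that
defines a non-empty set of descriptions of $V$. For rational data, it has
exponential size and $O(k+1)$ quantifier blocks.
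\end{lemma}

\subsubsection{Almost-sure winning.}
Let $\G^{(0)}=\G$, and let $Z_i$ be the set of states of value $1$ in $\G^{(i)}$.
Obtain $\G^{(i+1)}$ from $\G^{(i)}$ by deleting every move of $\Max$ whose support
is not contained in $Z_i\cup\{\top\}$.

\begin{lemma}\label{lem:as}
For a regular algebraic game, the sets $Z_i$ are computable and stabilise after at
most $2nr$ steps. Their limit is the set of states from which $\Max$ can
guarantee~$1$.
\end{lemma}

\subsubsection{Optimal strategies.}
A move from $s$ is \emph{tight} if its expectation of $V$ equals $V(s)$. The
\emph{conditioned game} $\G^*$ keeps only the tight moves from states of positive
value. It replaces the distribution $\mu$ of such a move from $s$ by
\[
\mu^*(s')=\mu(s')V(s')/V(s).
\]

\begin{lemma}\label{lem:cond}
If $\G$ is algebraic, then $\G^*$ is a computable algebraic one-clock game. If
$V(s)>0$, then $\Max$ can guarantee $V(s)$ from $s$ in $\G$ if and only if $\Max$
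can guarantee $1$ from $s$ in $\G^*$.
\end{lemma}

Lemmas~\ref{lem:formula}--\ref{lem:cond} give Theorem~\ref{thm:decide}.

\subsubsection{Time divergence.}
Divergence of time is normally detected with an additional clock. Here we can
instead mark a reset at clock value $y$ with probability $y/M$. Almost surely, time
diverges exactly when there are infinitely many marks.

\begin{corollary}\label{cor:div}
For algebraic turn-based one-clock games, the value remains computable and the
guarantee problem remains decidable if infinite plays are judged by a Boolean
combination of time divergence and $\omega$-regular properties of the sequence of
locations.
\end{corollary}

\section{Games with Interrupts: Undecidability}\label{sec:int}

We now allow a location of $\Max$ to have additional edges, called
\emph{interrupts}, that belong to $\Min$. Suppose that $\Max$ chooses a move with
time $y$ from $(l,x)$. Then $\Min$ either accepts it, or replaces it by an
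interrupt at a time $z\in[x,y]$ in the guard of that interrupt. With an
intermediate state for the decision of $\Min$, this is again an arena, so it has a
value.

\begin{theorem}\label{thm:undec}
For one-clock games with interrupts and the objective of reaching $\top$, it is
undecidable whether $V(l,0)>1/2$. This holds under all of the following
restrictions:
\begin{itemize}
\item there are no resets, every location has the single window $[0,1]$, and every
guard is $[0,1]$ or $\{1\}$;
\item every edge has one template, which is affine with rational coefficients;
\item only the probabilities of $\top$ and $\bot$ depend on the clock, and on every
edge their sum is at least $1/3$.
\end{itemize}
\end{theorem}

The simulated computation takes place in the value function, and proceeds from
$x=1$ towards $x=0$.

\subsubsection{The value of an interruptible location.}
Let $A\le U$ be continuous on $[0,1]$, and let $A(1)\le w\le U(1)$. Suppose that
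$\Max$ obtains $A(y)$ by moving at time $y$, or $w$ by a special move at time $1$,
and that an interrupt at time $z$ gives $U(z)$. Let $\tilde A$ agree with $A$
except that $\tilde A(1)=w$. The value at time $x$ is
\[
\Pi(A,U,w)(x)=\sup_{y\in[x,1]}\min\Bigl(\tilde A(y),\ \min_{[x,y]}U\Bigr).
\]
As $x$ decreases, this function remains constant until one of the two bounds
pushes it.

\begin{lemma}\label{lem:play}
Let $Z=\Pi(A,U,w)$.
\begin{enumerate}
\item $Z(1)=w$ and $A\le Z\le U$.
\item If $A\le Z(b)\le U$ on $[a,b]$, then $Z$ is constant on $[a,b]$.
\item If $Z(b)=U(b)$ and $U$ is non-decreasing on $[a,b]$, then $Z=U$ there. If
$Z(b)=A(b)$ and $A$ is non-increasing on $[a,b]$, then $Z=A$ there.
\item $\Pi$ is $1$-Lipschitz in $(A,U)$. If $A$ and $U$ are $\Lambda$-Lipschitz, so
is $Z$.
\item $-Z=\Pi(-U,-A,-w)$.
\end{enumerate}
\end{lemma}

We write $\langle E\pm\gamma;\,w\rangle$ for $\Pi(E-\gamma,E+\gamma,w)$, and call
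$E$ the \emph{centre}.

\subsubsection{An oscillator.}
On $[1/19,1]$ put
\[
W_1=x-\tfrac2{35},\qquad W_2=\tfrac53x-\tfrac4{105},\qquad W_3=\tfrac3{35}.
\]
Extend these functions to $[0,1]$ by $W_i(0)=0$ and
\begin{equation}\label{eq:sym}
(W_1,W_2,W_3)(x/19)=\tfrac1{19}\,(-W_3,W_1,W_2)(x).
\end{equation}
Let $\nu=19^{-3}$, $\Delta=W_3-\frac23W_2$ and $\gamma_m=x+(-1)^m\Delta$. Note that
$\gamma_m$ depends only on the parity of $m$.

\begin{lemma}\label{lem:osc}
The functions $W_i$ are well defined and $2$-Lipschitz, and
\begin{gather*}
W_1=\langle-\tfrac23W_3\pm x;\tfrac{33}{35}\rangle,\qquad
W_2=\langle\tfrac23W_1\pm x;\tfrac{57}{35}\rangle,\\
W_3=\langle\tfrac23W_2\pm x;\tfrac{3}{35}\rangle .
\end{gather*}
Each $\gamma_m$ is non-negative and $3$-Lipschitz, $\gamma_1\ge\frac12$ on
$[\frac12,1]$, and
\begin{equation}\label{eq:gate}
\gamma_m(\nu^m)=0,\qquad
\gamma_m(x)\ge\tfrac\nu2(\nu^m-x)\quad\text{for }x\in[\tfrac12\nu^{m+1},\nu^m].
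\end{equation}
\end{lemma}

The functions $W_i$ have infinitely many pieces. Since they will occur, rescaled,
as values, Theorem~\ref{thm:structure} already fails at this point.

\subsubsection{Simulation of a counter machine.}
Take a deterministic two-counter machine \cite{Min67}, presented by rules of which
exactly one is enabled in each configuration. A rule that decrements a counter
tests that it is non-zero, and the halting state has a self-loop. Encode a
configuration by a vector with one $0/1$ coordinate per control state, and a
coordinate $u=2^{-c}$ for each counter value $c$. Let $c_0,c_1,\dots$ encode the
run.

For a rule $e$, let $b_e$ be the minimum of the coordinate of its source state, of
$2u-1$ for each zero test, and of $2-2u$ for each non-zero test. On an encoding,
$b_e=1$ if $e$ is enabled, and $b_e\le0$ otherwise. Define a map $N$ by
\begin{align*}
N_q&=\min\bigl(1,\max(\{0\}\cup\{b_e\mid e\text{ leads to state }q\})\bigr),\\
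N_u&=\min\bigl(1,\max(\{0\}\cup\{\min(b_e,\alpha_{e,u}u)\mid e\text{ a rule}\})\bigr),
\end{align*}
where $\alpha_{e,u}$ is $\frac12$, $2$ or $1$ according as $e$ increments,
decrements or keeps the counter. Then $N(c_m)=c_{m+1}$.

Obtain $F(v,x)$ from $N(v)$ by multiplying every constant term by $x$, and the
whole expression by $\nu$. Thus $F$ is $2\nu$-Lipschitz in each of its two
arguments, its coordinates lie in $[0,\nu x]$, and
\[
F(\nu^mc_m,\nu^m)=\nu^{m+1}c_{m+1}.
\]
We use two vectors of functions that read each other in turn. They are specified,
coordinate by coordinate, by
\begin{equation}\label{eq:reg}
Y^0=\langle F(Y^1,x)\pm4\gamma_0;\ \nu c_1\rangle,\qquad
Y^1=\langle F(Y^0,x)\pm4\gamma_1;\ c_0\rangle .
\end{equation}

\begin{lemma}\label{lem:sim}
System~\eqref{eq:reg} has a $13$-Lipschitz solution. For this solution, the
function $H=\min(Y^0_{\mathrm{halt}},\,\frac\nu2x-\gamma_1)$ is positive somewhere
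on $[0,1]$ if and only if the machine halts.
\end{lemma}

\subsubsection{Construction of the game.}
After rescaling, each of the above functions $Z$ is represented by two
interruptible locations with values $\frac12\pm\eta Z$, for a small $\eta>0$.
Linear combinations become probabilistic branching, and maxima and minima become
choices of the players. In the initial location, $\Max$ waits for the time at which
$H$ is largest. This gives Theorem~\ref{thm:undec}.

\begin{remark}
Prices can replace the clock dependence. In Theorem~\ref{thm:undec}, each edge
stops with a constant probability, and $\Max$ then loses with an affine probability
$\alpha+\beta(1-x)$. Instead of stopping, enter a location with price rate $\beta$
that must be left at time $1$, at price $\alpha$. Give all other locations rate
$0$. Almost every play now lasts exactly one time unit, so adding a constant to all
rates makes them non-negative and only shifts the value. Hence the threshold
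problem for expected price is undecidable for one-clock games with interrupts,
non-negative prices and constant probabilities.
\end{remark}

\section{Conclusion}

With one bounded clock, exact synthesis for clock-dependent probabilities is
decidable when the players take turns, even with open intervals, parity objectives
and time divergence. With interrupts it is undecidable already for reachability.
Vanishing probabilities are not the cause of undecidability, since the games of
Theorem~\ref{thm:undec} are contractions. What matters is whether the value of a
waiting location is constrained from one side or from both. We have not proved
lower bounds matching Theorem~\ref{thm:decide}, and we do not know whether
almost-sure winning is decidable in the presence of interrupts.

\begin{thebibliography}{99}

\bibitem{Asadi26}
A.~Asadi, K.~Chatterjee, E.~Kafshdar Goharshady, M.~Karrabi, A.~Montaseri, and
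A.~Shafiee. Quantitative analysis of $\omega$-regular robust MDPs.
arXiv:2608.25968, 2026.

\bibitem{Bahmani26}
S.~Bahmani, S.~Paul, S.~Schewe, S.~Soudjani, and A.~Trivedi. Automata-theoretic
verification of interval Markov decision processes. arXiv:2609.21966, 2026.

\bibitem{BLMR06}
P.~Bouyer, K.~G. Larsen, N.~Markey, and J.~I. Rasmussen. Almost optimal strategies
in one clock priced timed games. In {\em Proc. FSTTCS}, 2006.

\bibitem{CDFLL05}
F.~Cassez, A.~David, E.~Fleury, K.~G. Larsen, and D.~Lime. Efficient on-the-fly
algorithms for the analysis of timed games. In {\em Proc. CONCUR}, 2005.

\bibitem{CK15}
S.~Chakraborty and J.-P. Katoen. Model checking of open interval Markov chains. In
{\em Proc. ASMTA}, 2015.

\bibitem{dAHM03}
L.~de Alfaro, T.~A. Henzinger, and R.~Majumdar. Discounting the future in systems
theory. In {\em Proc. ICALP}, 2003.

\bibitem{dAM04}
L.~de Alfaro and R.~Majumdar. Quantitative solution of omega-regular games.
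{\em Journal of Computer and System Sciences}, 68(2), 2004.

\bibitem{FKNT16}
V.~Forejt, M.~Kwiatkowska, G.~Norman, and A.~Trivedi. Expected reachability-time
games. arXiv:1604.04435, 2016.

\bibitem{FW}
M.~I. Freidlin and A.~D. Wentzell. {\em Random Perturbations of Dynamical Systems}.
Springer, 1984.

\bibitem{GK15}
D.~Gamarnik and D.~Katz. The stability of the deterministic Skorokhod problem is
undecidable. {\em Queueing Systems}, 79, 2015.

\bibitem{GH10}
H.~Gimbert and F.~Horn. Solving simple stochastic tail games. In {\em Proc. SODA},
2010.

\bibitem{HIM13}
T.~D. Hansen, R.~Ibsen-Jensen, and P.~B. Miltersen. A faster algorithm for solving
one-clock priced timed games. In {\em Proc. CONCUR}, 2013.

\bibitem{KMST20}
S.~Kiefer, R.~Mayr, M.~Shirmohammadi, and P.~Totzke. Strategy complexity of parity
objectives in countable MDPs. In {\em Proc. CONCUR}, 2020.

\bibitem{KCG94}
P.~Koiran, M.~Cosnard, and M.~Garzon. Computability with low-dimensional dynamical
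systems. {\em Theoretical Computer Science}, 132, 1994.

\bibitem{KP89}
M.~A. Krasnosel'skii and A.~V. Pokrovskii. {\em Systems with Hysteresis}. Springer,
1989.

\bibitem{Min67}
M.~Minsky. {\em Computation: Finite and Infinite Machines}. Prentice-Hall, 1967.

\bibitem{Mio12}
M.~Mio. On the equivalence of game and denotational semantics for the probabilistic
$\mu$-calculus. {\em Logical Methods in Computer Science}, 8(2), 2012.

\bibitem{Ren92}
J.~Renegar. On the computational complexity and geometry of the first-order theory
of the reals, I--III. {\em Journal of Symbolic Computation}, 13(3), 1992.

\bibitem{Sol03}
E.~Solan. Continuity of the value of competitive Markov decision processes.
{\em Journal of Theoretical Probability}, 16(4), 2003.

\bibitem{Spr17}
J.~Sproston. Probabilistic timed automata with clock-dependent probabilities. In
{\em Proc. RP}, 2017. arXiv:1707.04507.

\bibitem{Spr18}
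J.~Sproston. Qualitative reachability for open interval Markov chains.
arXiv:1809.06954, 2018.

\bibitem{Spr21}
J.~Sproston. Probabilistic timed automata with one clock and initialised
clock-dependent probabilities. {\em Logical Methods in Computer Science}, 17(4),
2021.

\bibitem{Spr24}
J.~Sproston. Clock-dependent probabilistic timed automata with one clock and no
memory. Springer, 2024. doi:10.1007/978-981-96-0617-7\_5.

\bibitem{Wil91}
D.~Williams. {\em Probability with Martingales}. Cambridge University Press, 1991.

\end{thebibliography}

\section{Appendix}

\subsection{Proof of Lemma~\ref{lem:fix}}

We prove by induction on $j$ that every $j$-bounded arena is determined and has the
stated value. The arena $\Gamma_0[f]$ is trivially determined, and for $j\ge1$ the
arena $\Gamma_j[f]$ is $(j-1)$-bounded. So $R_j$ is well defined. It is monotone
and $1$-Lipschitz. Let $j$ be odd; the even case follows by exchanging the roles of
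the players. Let $g$ be the least fixed point of $R_j$.

Divide a play into \emph{rounds}. A round starting in $S_{\ge j}$ is one move. A
round starting in $S_{<j}$ lasts until $S_{\ge j}$ is reached. Given $f$, score a
round by $f(s')$ if it is completed in a state $s'$, and otherwise by the indicator
of $\Win$. The value of one round from $s$ is then $R_jf(s)$.

Let $v=\sup_\sigma\inf_\tau\Pr^{\sigma,\tau}(\Win)$. $\Max$ can play one round
nearly optimally for the score $v$, and then switch to a strategy that nearly
guarantees $v$. Since the objective ignores finite prefixes, $v\ge R_jv$. The
Knaster--Tarski theorem gives $v\ge g$.

Conversely, let $\Min$ play round $i\ge1$ within $\delta2^{-i}$ of optimally for
the score $g$. Let $X_i$ be $g$ of the state reached after $i$ rounds, or the
indicator of $\Win$ if fewer rounds are completed. Then $\Ex X_i\le g(s)+\delta$
for every $i$. A play with infinitely many rounds visits $S_{\ge j}$ infinitely
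often. Almost surely its greatest recurring priority is $j$, so $\Max$ loses it.
Hence $\mathbf 1_{\Win}\le\liminf X_i$ almost surely, and Fatou's lemma gives
$\Pr(\Win)\le g(s)+\delta$.

Every arena is $k$-bounded, and hence determined. Finally, $V=BV$ follows by
separating the first move from the rest of the play. \qed

\subsection{Proofs from Section~\ref{sec:turn}}

\subsubsection{Proof of Lemma~\ref{lem:local}.}
The moves with $y>b$ are the same from every $(l,x)$ with $x\in J$. Either player
can use a $\delta$-optimal strategy of $\G^J$ in $\G$ as follows. When it
prescribes the exit edge, choose a move with $y>b$ whose expectation of $V$ is
within $\delta$ of $c_l$. If there is no move with $y>b$, then $c_l$ is the worst
possible payment for that player, and any behaviour will do. After a reset, or a
move with $y>b$ by either player, switch to a $\delta$-optimal strategy of $\G$.

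A move with $y>b$ is no better for the opponent, in expectation of $V$, than the
exit edge. So each player can secure in $\G$ the value of $\G^J$ up to $3\delta$.
\qed

\subsubsection{Proof of Lemma~\ref{lem:key}.}
Write $v=V^\eps$. For $u\in\mathbb R^L$, let $\Phi_l(x,u)$ be the optimum, for the
owner of $l$, of the expectation of $u$ over the templates of $l$ at $x$. Strictly
positive combinations of templates give the same supremum or infimum. The map
$\Phi$ is continuous, and is $\rho$-Lipschitz in $u$ with
$\rho=1-\min_j\eps_j<1$.

If $J$ lies in a window of $l$, then $v_l(x)$ is the optimum of $\Phi_l(y,v(y))$
over $y\in[x,b]$. Otherwise $v_l(x)=\Phi_l(x,v(x))$. Thus $B$ is a contraction on
bounded functions and preserves continuity, so $v$ is continuous. It follows that
\begin{equation}\label{eq:wait}
v_l(x)\ne\Phi_l(x,v(x))\quad\Longrightarrow\quad v_l\text{ is constant near }x .
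\end{equation}

We prove the following by induction on $n-|E|$. If $E\subseteq L$ and $v_l$ is
constant on a closed interval $I\subseteq J$ for every $l\in E$, then $I$ can be
divided into at most $C^{n-|E|}$ intervals of the required kind. The lemma is the
case $E=\emptyset$. The case $E=L$ is immediate, using a plan of constant payments.

For $E\ne L$ and $x\in I$, let $h(x)$ be the unique solution of
\[
h_l=v_l(x)\quad(l\in E),\qquad h_l=\Phi_l(x,h)\quad(l\notin E).
\]
The function $h$ is continuous. At each point it equals $h^\kappa$ for one of the
at most $Q$ plans that pay these constants on $E$ and use templates elsewhere.

Cut $I$ wherever two distinct functions $h^\kappa$ of this family meet. This gives
at most $DQ^2$ points. For each such $\kappa$, cut also at the zeros of those
functions $(h^\kappa_l\pm h^\kappa_{l'})'$ that are not identically zero, including
the case $l=l'$. This gives at most $4n^2DQ$ further points. We obtain at most
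$6n^2DQ^2$ open \emph{cells}. On each cell, continuity makes $h$ equal to a single
$h^\kappa$. Any two of the functions $\pm h_l'$ and $0$ are either identical or
strictly ordered throughout the cell.

Fix a cell. For an index $i=(l,\zeta)\in L\times\{1,-1\}$, put
$d_i=\zeta(v_l-h_l)$, and call the function $-\zeta h_l'$ the \emph{slope} of $i$.
Let $\theta=\max_id_i=\|v-h\|$. Call $i$ \emph{leading} at $x$ if
$d_i(x)=\theta(x)$.

Suppose that $\theta(x)>0$ and that $i=(l,\zeta)$ is leading at $x$. Then
$l\notin E$. Also $v_l(x)\ne\Phi_l(x,v(x))$, since otherwise
\[
\theta(x)=|\Phi_l(x,v(x))-\Phi_l(x,h(x))|\le\rho\,\theta(x).
\]
By \eqref{eq:wait}, $v_l$ is constant near $x$. So near $x$ the derivative of $d_i$
is the slope of $i$. By continuity, every index leading sufficiently near $x$ is
leading at $x$. Therefore, among the indices leading at $x$, exactly those of least
slope lead immediately to the left of $x$, and exactly those of greatest slope lead
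immediately to the right.

Consider a connected component of $\{\theta>0\}$ within the cell. We have shown
that the points at which the set of leading indices changes do not accumulate
inside the component, and that the leading slope strictly increases at each of
them. There are at most $2n$ slopes. So the component consists of at most $2n$
intervals, each with a fixed leading index $(l,\zeta)$. On each such interval
$v_l$ is locally constant, and hence constant on its closure. Moreover $l\notin E$.

If the left endpoint of a component is inside the cell, then $\theta$ vanishes
there. The first leading slope is then positive, and so are all later ones. Thus
$\theta$ increases, and the component extends to the right end of the cell. There
are consequently at most two components. The rest of the cell is an interval,
possibly empty, on which $v=h$.

Each cell therefore splits into at most $4n+1\le5n$ intervals. On each, either
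$v=h^\kappa$ or the induction hypothesis applies with $E\cup\{l\}$. The total
number of intervals is at most $6n^2DQ^2\cdot5n\cdot C^{n-|E|-1}=C^{n-|E|}$. \qed

\subsubsection{Proof of Lemma~\ref{lem:limit}.}
Choose $K_0\ge0$ bounding $|p'/p|$ on $J$ for all non-zero probabilities $p$ of
$\G$. Every transition probability $q$ of a plan is a non-negative linear
combination of these functions and the constant $1$. Hence
$q(x)\le e^{K_0|x-y|}q(y)$, for every $\eps$.

We use the spanning-forest formula \cite[Chapter~6, Section~3]{FW}. In an absorbing
chain, consider all acyclic ways of choosing one transition from each transient
state, and weight each by the product of the chosen probabilities. The probability
of reaching $\top$ from $l$ is $P/(P+\bar P)$, where $P$ and $\bar P$ are the total
weights of the choices that lead from $l$ to $\top$ and to $\bot$. Here each
product has $n$ factors. With $K=2nK_0$, each $f=h_l^\kappa$ therefore satisfies
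\begin{equation}\label{eq:ratio}
f(x)\le e^{K|x-y|}f(y),\qquad 1-f(x)\le e^{K|x-y|}(1-f(y)).
\end{equation}

Let $\K$ be the set of functions $J\to[0,1]^L$ whose coordinates satisfy
\eqref{eq:ratio} and are rational of degree $D$ on each of at most $C^n$ closed
intervals dividing $J$. The inequalities \eqref{eq:ratio} can be chained across
adjacent intervals. By Lemma~\ref{lem:key}, $V^\eps\in\K$ when all $\eps_j>0$.

The set $\K$ is compact. Indeed, \eqref{eq:ratio} gives equicontinuity, so every
sequence has a uniformly convergent subsequence, whose limit satisfies
\eqref{eq:ratio}. On each piece write $q f=p$, with polynomials $p,q$ of degree at
most $D$ whose joint coefficient vector has norm $1$. Pass to a subsequence along
which all endpoints and coefficients converge. On each non-degenerate limit piece
we have $qf=p$ with $(p,q)\ne(0,0)$, and hence $q\ne0$. Since $f$ is continuous, it
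equals $p/q$ in lowest terms throughout that piece.

We now show, by induction on $j$, that $V^\eps\in\K$ whenever
$\eps_0=\dots=\eps_{j-1}=0$ and $\eps_j,\dots,\eps_k>0$. The case $j=0$ has been
proved. For the step, fix $\eps$ with $\eps_0=\dots=\eps_j=0$ and all later entries
positive. Let $V^{(i)}$ be the value when $\eps_j$ is replaced by $1/i$. By the
induction hypothesis and compactness, a subsequence of $V^{(i)}$ converges
uniformly to some $g\in\K$.

All these games are $j$-bounded, and they have the same operator $\Val_j$. Their
round operators therefore satisfy $\|R_j^{(i)}f-R_jf\|\le1/i$. Passing to the limit
in $V^{(i)}=R_j^{(i)}V^{(i)}$ gives $g=R_jg$. If $j$ is odd, Lemma~\ref{lem:fix}
gives $V^\eps\le g$. Moreover $R_j^{(i)}\le R_j$, so the least fixed points satisfy
$V^{(i)}\le V^\eps$. Thus $g=V^\eps$. If $j$ is even, the same argument applies
with the inequalities reversed.

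At $j=k+1$ we find that the value of $\G^J$ is in $\K$. Lemma~\ref{lem:local} and
\eqref{eq:ratio} give both assertions. \qed

\subsubsection{Proof of Theorem~\ref{thm:structure}.}
Making the game regular leaves at most $r(1+4ntd)$ breakpoints. In an open region,
call a point singular if some $V(l,\cdot)$ is not a single rational function near
it. By Lemma~\ref{lem:limit}, every compact subinterval has fewer than $C^n$
singular points in its interior. So the whole region has fewer than $C^n$. Rational
functions that agree on an interval are identical. Hence, between consecutive
singular points or breakpoints, $V(l,\cdot)$ is one rational function of degree
$D$. Finally, $C^n=(2ntd)^{O(n^2)}$. \qed

\subsubsection{Proof of Lemma~\ref{lem:formula}.}
We may assume $k\le n+1$. Call $f:S\to[0,1]$ \emph{$j$-consistent} if
$f=\Val_j(f)$. Every function is $0$-consistent, and $V$ is the only
$(k+1)$-consistent function. Let $\Theta_j(f)$ say that $f$ is $j$-consistent and
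$f=Bf$ on $S_j$.

Apply Lemma~\ref{lem:fix} to the $j$-bounded arena $\G_{j+1}[f]$. For odd $j$, it
says that $\Val_{j+1}(f)$ is the least $g$ that satisfies $\Theta_j(g)$ and agrees
with $f$ on $S_{>j}$. Hence $f$ is $(j+1)$-consistent if and only if
\begin{equation}\label{eq:cons}
\Theta_j(f)\ \wedge\ \forall g\,
\bigl(\Theta_j(g)\wedge g=f\text{ on }S_{>j}\ \rightarrow\ f\le g\bigr).
\end{equation}
For even $j$, replace $f\le g$ by $f\ge g$. The equivalence remains true if $g$
ranges over any class that contains $\Val_{j+1}(f)$.

Let $\mathcal F(r',d')$ be the class of functions $S\to[0,1]$ that are piecewise
rational of degree $d'\ge d$ with at most $r'$ breakpoints. For $f$ in this class,
$\G_{j+1}[f]$ is a one-clock game: locations of priority greater than $j$ have no
windows and one edge, which pays $f$. By Theorem~\ref{thm:structure},
$\Val_{j+1}(f)\in\mathcal F(r'',d'')$, where
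\[
r''=(r+r')\bigl(2n(t+n)d'\bigr)^{O(n^2)},\qquad d''=4n^2d' .
\]
Start with a class containing $V$, and unfold \eqref{eq:cons} from $j=k$ down to
$j=0$, restricting each quantifier in this way. There are $k+1$ levels, so all
bounds remain exponential in the size of $\G$.

Describe a member of $\mathcal F(r',d')$ by real variables for its breakpoints, its
values there, and its coefficients. The validity of a description, pointwise
comparison, and the equation $f=Bf$ on $S_j$ are all expressed by formulas with a
bounded number of quantifier blocks. Their size is polynomial in $r'$, $d'$ and the
size of $\G$. Each level of \eqref{eq:cons} uses two copies of the next level and
adds a bounded number of blocks. The stated bounds follow. \qed

Quantifier elimination now yields a description of $V$ by algebraic numbers. Thus
$V$ is computable, a fact used in the next two proofs.

\subsubsection{Proof of Lemma~\ref{lem:as}.}
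Suppose that $\G^{(i)}$ is a regular algebraic game with the regions of $\G$. By
Lemma~\ref{lem:limit}, $Z_i$ is a union of sets $\{l\}\times I$ with $I$ a region,
and it is computable. Whether a move is deleted therefore depends only on its edge
and the region of its time. So $\G^{(i+1)}$ is obtained by removing regions from
guards. The sets $Z_i$ decrease, and hence $Z_{i+1}=Z_i=:Z$ for some $i\le2nr$.

Let $\sigma$ guarantee $1$ from $s$. After any finite path consistent with
$\sigma$, its continuation also guarantees $1$. By induction on $i$, such paths use
only moves of $\G^{(i)}$ and visit only states of $Z_i$. Thus $s\in Z$.

Conversely, work in $\G^{(i+1)}$, where all states of $Z$ have value $1$. No move
from $Z$ leaves $Z\cup\{\top\}$. For $\Max$ this holds by construction, and for
$\Min$ it follows from the equation $V=BV$ of that game. For each $s\in Z$ choose
$\sigma_s$ guaranteeing $3/4$. Follow $\sigma_s$ until its continuation no longer
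guarantees $1/2$. Then restart with $\sigma_{s'}$, where $s'$ is the current state.

Against any strategy of $\Min$, a given phase ends in a restart with probability at
most $1/2$. Otherwise $\Min$ could change strategy at the restart points and make
$\sigma_s$ lose with probability greater than $1/4$. So there are almost surely
finitely many restarts. In a phase that never restarts, the conditional probability
of winning under $\sigma_s$ is always at least $1/2$. By L\'evy's zero--one law
\cite{Wil91}, this conditional probability tends almost surely to
$\mathbf 1_{\Win}$. Hence almost every such play is won. \qed

\subsubsection{Proof of Lemma~\ref{lem:cond}.}
Let $l$ belong to $\Max$. Consider a move from $(l,x)$ with time $y$, and let
$q_p(y)$ be the expectation of $V$ under a template $p$ of its edge. Then
$q_p(y)\le V(l,y)\le V(l,x)$, and $V(l,\cdot)$ is monotone on each window. For
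$\Min$ the inequalities are reversed. Since the weights are strictly positive, the
move is tight exactly when $V(l,\cdot)$ is constant on $[x,y]$ and
$q_p(y)=V(l,y)$ for all templates $p$ of the edge.

The windows of $\G^*$ are therefore the maximal non-degenerate subintervals of the
old windows on which $V(l,\cdot)$ is constant. Its guards are restricted by the
conditions $q_p(y)=V(l,y)>0$, and its templates are conditioned individually. As
$V$ is piecewise rational and computable, this proves the first assertion.

Given strategies of $\G^*$, let $P^*$ be the law of the play from $s$. Let $P$ be
the law when the same strategies are used with the original probabilities, stopping
at $\top$, at $\bot$, at a state of value $0$, or at a state without tight moves.
Let $X_i$ be the value of the state at step $i$, held constant after stopping.
Under $P$ this is a bounded martingale, with limit $X_\infty$. On paths of length
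$i$, the conditioning factors telescope to $X_i/V(s)$. Consequently
\begin{equation}\label{eq:density}
dP^*=\frac{X_\infty}{V(s)}\,dP .
\end{equation}

($\Rightarrow$) Let $\sigma$ guarantee $V(s)$. For a finite path $\pi$, let
$\guar(\pi)$ be the greatest probability guaranteed by the continuation of
$\sigma$. It is at most the value of the last state of $\pi$. Suppose that equality
holds at $\pi$.

If $\Max$ moves next, then $\guar(\pi)$ is the average of $\guar$ over the one-step
extensions of $\pi$, because $\Min$ can respond separately to each. It follows that
every move used by $\sigma$ is tight, and that equality holds at every extension.
If $\Min$ makes a tight move, then $\guar(\pi)$ is at most the corresponding
average, and equality again holds at every extension.

So $\sigma$ acts as a strategy of $\G^*$. It is never left without a move, because
a state of $\Max$ without moves in $\G$ has value $0$. Fix a strategy of $\Min$ in
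$\G^*$ and extend it arbitrarily to $\G$. Until stopping, the conditional
probability of $\Win$ in $\G$ is at least $X_i$. By L\'evy's zero--one law,
$X_\infty=0$ on $P$-almost all infinite losing plays. By \eqref{eq:density},
$\sigma$ wins almost surely in $\G^*$.

($\Leftarrow$) Let $\sigma^*$ guarantee $1$ in $\G^*$. In $\G$, follow $\sigma^*$
while all moves are tight and all values are positive. During this time $\Max$
always has a tight move, since otherwise $\sigma^*$ could lose in $\G^*$ with
positive probability. If $\Min$ makes a non-tight move from $s'$, its expectation
of $V$ exceeds $V(s')$. Switch then to strategies close enough to optimal to win
with probability at least $V(s')$, conditionally on that move.

Fix a strategy $\tau$ of $\Min$. Define $X_i$ as before, now also holding it
constant from just before the first non-tight move. It is again a bounded
martingale. Let $I$ be the event that it is never stopped. By construction,
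\[
\Pr(\Win\setminus I)\ge\Ex[X_\infty(1-\mathbf 1_I)].
\]
Replace each non-tight move of $\tau$ by a tight move, where one exists. This gives
a strategy of $\G^*$, and does not decrease the probability of any measurable
subset of $I$. By \eqref{eq:density}, $X_\infty=0$ almost surely on
$I\setminus\Win$. Hence $\Pr(\Win)\ge\Ex X_\infty=V(s)$. \qed

\subsubsection{Proof of Theorem~\ref{thm:decide}.}
We have seen that $V$ is computable. A sentence over the reals of size $N$ with
$\omega$ quantifier blocks can be decided in time $2^{N^{O(\omega)}}$, and in
polynomial space if $\omega$ is fixed \cite{Ren92}. Lemma~\ref{lem:formula} thus
gives the complexity bounds.

The answer to the guarantee problem is positive if $\lambda<V(s)$ or $\lambda\le0$,
and negative if $\lambda>V(s)$. If $\lambda=V(s)>0$, construct $\G^*$, make it
regular, and apply Lemmas~\ref{lem:cond} and~\ref{lem:as}. \qed

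\subsubsection{Proof of Corollary~\ref{cor:div}.}
Split each resetting outcome at time $y$ into a marked and an unmarked outcome,
with relative probabilities $y/M$ and $1-y/M$. Record the mark in the target
location. Since the clock is bounded, time diverges exactly when the sum of $y$
over all resets is infinite. By L\'evy's extension of the Borel--Cantelli lemmas
\cite{Wil91}, this is almost surely equivalent to the occurrence of infinitely many
marks. The objective thus becomes $\omega$-regular, and the product with a
deterministic parity automaton is an algebraic one-clock game.

It remains to check that seeing the marks does not matter. Consider a strategy of
either player that reads marks. It can be imitated in $\G$ by drawing the marks
privately: after each path, use the conditional distribution of its next move given
that path. Against any opponent who ignores marks, the imitation induces the same
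law on plays of $\G$. Imitating the strategy of $\Max$ transfers any guarantee from
the marked game to $\G$. Imitating the strategies of $\Min$ shows that a strategy
of $\Max$ in $\G$ keeps its guarantee in the marked game. The same holds with the
players exchanged. \qed

\subsection{Proofs from Section~\ref{sec:int}}

\subsubsection{Proof of Lemma~\ref{lem:play}.}
The choice $y=x$ gives $Z(x)\ge\tilde A(x)$, and every choice gives at most $U(x)$.
This proves (1). For $x\le b$, the choices $y\ge b$ together contribute
$\min(Z(b),\min_{[x,b]}U)$. Hence
\[
\min\Bigl(Z(b),\min_{[x,b]}U\Bigr)\le Z(x)\le\max\Bigl(Z(b),\max_{[x,b]}A\Bigr).
\]
Together with (1), this gives (2), (3) and the second part of (4). The first part
of (4) is immediate from the definition.

For (5), let $\tilde U$ agree with $U$ except that $\tilde U(1)=w$. We must show
that $Z(x)$ equals
\[
Z^*(x)=\inf_{z\in[x,1]}\max\Bigl(\tilde U(z),\ \max_{[x,z]}A\Bigr).
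\]
The term for $y$ in the definition of $Z(x)$ is at most $U(z)$ if $z<y$, at most
$A(y)$ if $y\le z$ and $y<1$, and at most $w$ if $y=z=1$. So $Z(x)\le Z^*(x)$.

Now let $c<Z^*(x)$. Taking $z=1$ shows that the closed set
$\{y\in[x,1]\mid\tilde A(y)\ge c\}$ is non-empty. Let $y$ be its least element. For
$z\in[x,y)$ we have $\max_{[x,z]}A<c$, so $U(z)>c$. Also
$U(y)\ge\tilde A(y)\ge c$. Thus $Z(x)\ge c$. \qed

\subsubsection{Proof of Lemma~\ref{lem:osc}.}
The formulas on $[1/19,1]$ give
\[
W(1)=\tfrac1{35}(33,57,3),\qquad W(\tfrac1{19})=\tfrac1{19\cdot35}(-3,33,57).
\]
These agree with \eqref{eq:sym}. So $W$ is well defined and continuous, with slopes
of absolute value at most $5/3$.

Subtract from each $W_i$ the centre of its claimed equation:
\[
\Delta_1=W_1+\tfrac23W_3,\qquad \Delta_2=W_2-\tfrac23W_1,\qquad \Delta_3=\Delta .
\]
This vector also obeys \eqref{eq:sym}, and on $[1/19,1]$ it equals
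$(x,\,x,\,(1-10x)/9)$. On that interval $|1-10x|/9\le x$. So $W_1$ and $W_2$ are
increasing and equal to their upper bounds, while $W_3$ is constant and lies
between its bounds.

By \eqref{eq:sym}, on each interval $[19^{-m-1},19^{-m}]$ each $W_i$ is either
constant and between its bounds, or increasing and equal to its upper bound, or
decreasing and equal to its lower bound. Parts (1)--(3) of Lemma~\ref{lem:play}
give the three equations by induction on $m$. At $x=0$ both bounds are $0$.

It also follows that $|\Delta|\le x$ and that $\Delta$ is $\frac{10}9$-Lipschitz.
So $\gamma_m$ is non-negative and $3$-Lipschitz. From \eqref{eq:sym} we get
$\Delta=x$ on $[\nu,1/19]$ and $\Delta(\nu x)=-\nu\Delta(x)$. Thus
$\gamma_{m+1}(\nu x)=\nu\gamma_m(x)$.

On $[1/19,1]$ we have $\gamma_0=(1-x)/9$ and $\gamma_1=(19x-1)/9$. In particular,
$\gamma_1\ge\frac12$ on $[\frac12,1]$. On $[\nu,1/19]$ we have $\gamma_0=2x$, and
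on $[\nu/2,\nu]$ we have $\gamma_0(x)=\nu\gamma_1(x/\nu)\ge\nu/2$. This proves
\eqref{eq:gate} for $m=0$, and scaling gives it for all $m$. \qed

\subsubsection{Proof of Lemma~\ref{lem:sim}.}
Consider pairs of $13$-Lipschitz functions with $Y^0(1)=\nu c_1$ and $Y^1(1)=c_0$.
The right-hand sides of \eqref{eq:reg} are defined for such pairs, because
$F(c_0,1)=\nu c_1$ and $\gamma_1(1)=2$. By Lemma~\ref{lem:play}(4) they are again
$13$-Lipschitz, since $2\nu\cdot13+2\nu+12\le13$. They define a $2\nu$-contraction
of this complete space, so a solution exists.

On $[\frac12,1]$ we have $4\gamma_1\ge2$ and $\|F(Y^0,x)-c_0\|\le1$. By
Lemma~\ref{lem:play}(2), $Y^1=c_0$ there. Reading superscripts modulo $2$, we prove
by induction on $m\ge0$ that
\begin{equation}\label{eq:hold}
Y^m=\nu^{m+1}c_{m+1}\quad\text{on }[\tfrac12\nu^{m+1},\nu^m].
\end{equation}
By the preceding step, $Y^{m+1}=\nu^mc_m$ on $[\frac12\nu^m,\nu^m]$. As
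$\gamma_m(\nu^m)=0$, the two bounds on $Y^m$ coincide at $\nu^m$. Hence
\[
Y^m(\nu^m)=F(\nu^mc_m,\nu^m)=\nu^{m+1}c_{m+1}.
\]
We claim that, throughout $[\frac12\nu^{m+1},\nu^m]$,
\[
\|F(Y^{m+1}(x),x)-\nu^{m+1}c_{m+1}\|\le2\nu(\nu^m-x)\le4\gamma_m(x).
\]
The second inequality is \eqref{eq:gate}. For $x\ge\frac12\nu^m$, the first holds
because $Y^{m+1}$ is constant and $F$ is $2\nu$-Lipschitz in $x$. For
$x\le\frac12\nu^m$, both vectors have coordinates in $[0,\nu^{m+1}]$, and
$\nu^{m+1}\le2\nu(\nu^m-x)$. Lemma~\ref{lem:play}(2) now gives \eqref{eq:hold}.

Suppose that the machine halts. For large even $m$, at $x=\nu^{m+1}$ we have
$Y^0_{\mathrm{halt}}=x$ and $\gamma_1=0$. So $H(x)>0$.

Suppose that it does not halt, and let $m$ be even. On $[\frac12\nu^{m+1},\nu^m]$
we have $Y^0_{\mathrm{halt}}=0$. On $[\nu^{m+2},\frac12\nu^{m+1}]$, inequality
\eqref{eq:gate} gives $\gamma_1\ge\frac\nu2(\nu^{m+1}-x)\ge\frac\nu2x$. These
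intervals cover $(0,1]$, and $H$ is continuous. So $H\le0$ everywhere. \qed

\subsubsection{Proof of Theorem~\ref{thm:undec}.}
Call the functions $\pm W_i$ and the coordinates of $\pm Y^0/100$ and
$\pm Y^1/100$ \emph{signals}. A \emph{form} is a sum $\sum_ia_iZ_i+\beta x$ with
signals $Z_i$, rational $a_i\ge0$ and rational $\beta$. Its \emph{weight} is
$\sum_ia_i$. An \emph{expression} is built from forms by maxima and minima of any
arity. It is \emph{admissible} if, for some $j$, it has depth at most $j$ and all
its forms have weight at most $\frac23\cdot2^{-j}$.

The operator $\Pi$ commutes with increasing affine maps. Together with
Lemma~\ref{lem:play}(5), this shows that each signal satisfies an equation
$Z=\Pi(A,U,w)$ with rational $w$. Here $A$ and $U$ are expressions, obtained by
pushing sums and signs through the maxima and minima. They are admissible:
\begin{itemize}
\item for $\pm W_i$, they are forms of weight $\frac23$;
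\item for the other signals, they have depth at most $3$ and weights at most
$2\nu+\frac4{100}\cdot\frac53<\frac1{12}$.
\end{itemize}
The function $H/400$ is also an admissible expression, of depth $1$ with weights at
most $\frac14$.

Let $\eta>0$ be a rational number, to be fixed below. For each signal $Z$ we create
a location $[Z]$, with \emph{intended value} $\frac12+\eta Z$. All locations have
window $[0,1]$ and priority $1$. We first construct, for each admissible expression
$E$, an edge with guard $[0,1]$ whose expectation of the intended values is
$\frac12+\eta E$. The construction is by induction on depth.

For a form of weight $a$, go to $[Z_i]$ with probability $a_i$, to $\top$ with
probability $\frac{1-a}2+\eta\beta x$, and to $\bot$ with probability
$\frac{1-a}2-\eta\beta x$.

For $E=\max_iE_i$, take a rational bound $\Lambda$ on the Lipschitz constants of
the functions $2E_i$. Lemmas~\ref{lem:osc} and~\ref{lem:sim} provide one. The
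expressions $2E_i-\Lambda x$ are admissible, have smaller depth, and are
non-increasing in $x$. Create a location of $\Max$ that has their edges and no
interrupts. Give it the intended value $\frac12+\eta Z'$, where
$Z'=2E-\Lambda x$. Waiting there is of no use, so this intended value satisfies the
equation $f=Bf$ at the new location. Now $E=\frac12Z'+\frac\Lambda2x$, and we use
the edge for this form, treating $Z'$ as a signal. For a minimum, use a location of
$\Min$ and the expressions $2E_i+\Lambda x$.

For a signal $Z=\Pi(A,U,w)$, the location $[Z]$ belongs to $\Max$. It has the edge
for $A$, an edge with guard $\{1\}$ paying $\frac12+\eta w$, and the edge for $U$
as an interrupt. The initial location belongs to $\Max$ and has only the edge for
$H/400$. Its intended value at $x$ is $\frac12+\frac\eta{400}\max_{[x,1]}H$. The
construction is finite, so we can choose $\eta$ small enough that all the stated
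probabilities lie in $[0,1]$. The game then satisfies every restriction in the
theorem.

Regard a proposal of $\Max$ and the reply of $\Min$ as one step. By the definition
of $\Pi$, the intended values are a fixed point of the one-step operator. Every
edge ends the play with probability at least $\frac13$, so this operator is a
$\frac23$-contraction on bounded functions. By Lemma~\ref{lem:fix} the value is
also a fixed point, so the two coincide.

The value of the initial location at $x=0$ is therefore
\[
\frac12+\frac\eta{400}\max_{[0,1]}H .
\]
By Lemma~\ref{lem:sim}, it exceeds $\frac12$ exactly when the machine halts. \qed

\end{document}
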